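# Maximally Sparse Deconvolution Attains the Known-Support Error Exponent for Bernoulli–Gaussian Sequences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bernoulli–Gaussian sequence of density $\lambda$ is observed through a known wavelet in white Gaussian noise of known level $\sigma$. The wavelet may have any number of pass bands and stop bands, but must decay like $\exp(-c|j|^\theta)$ with $\theta>3/4$. We study the global minimizer of a regularized least squares cost which charges a fixed amount for each non-zero term, with the output clipped at a slowly growing level. This estimator does not use $\lambda$. Whenever $\lambda$ is less than the fraction of the spectrum passed by the wavelet, we show that its mean square error vanishes at a power rate as $\sigma\to0$. The exponent is that of the Bayes estimator, and also that of an oracle told the position of every event. If one pass band is wider than an explicit threshold $\beta_c(\lambda)$, the ratio of its error to the oracle's tends to one, uniformly in the record length. For a single pass band the exponent is computed exactly, and below $\beta_c(\lambda)$ no estimator has error of order $\sigma^2$.

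## 1. Introduction

The subject of this paper is the recovery of a sparse sequence $x$ from the data

$$y=h*x+\sigma z, \tag{1}$$

where $h$ is a wavelet and $z$ is white noise, by means of the program

$$\min_u\; \|y-Hu\|^2+\sigma^2\|u\|^2+\tau^2\|u\|_0 . \tag{2}$$

Here $H$ is the convolution matrix and $\|u\|_0$ counts the non-zero terms of $u$. A solution of (2) is maximally sparse among all vectors whose quadratic cost is no larger than its own.

Leahy and Jeffs [1] proposed maximal sparsity as a general criterion, and tested an $l_p$ surrogate for it on simulated seismic data. Their results were hard to distinguish from those of Mendel's deconvolution method [2], although only Mendel's method used the statistical model which had generated the data. This observation raises two questions. Does counting non-zero terms lose anything against the best use of the true model? And how dense may the events be before accurate deconvolution becomes impossible? We answer both at low noise, for records of any length.

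Programs of the form (2) arise as maximum a posteriori detectors for Bernoulli–Gaussian sequences [3,4]. Classical oracle inequalities [5] bound their error in $Hx$. That gives little information about $x$ when the wavelet has a stop band, since a long record contains clusters of events whose columns are arbitrarily close to dependent. Worst case bounds for band-limited data are given in [6,7,8] under restrictions on the number or clustering of events. Convex methods have been analyzed under separation or non-degeneracy conditions [9,10]. A long Bernoulli record violates any fixed restriction on separation or local density.

For random signals, sharp results are known when the matrix is itself random. Wu and Verdú [11] showed that with Gaussian matrices the optimal error is $O(\sigma^2)$ as soon as the measurement rate exceeds $\lambda$. Attainment of the known-support Cramér–Rao bound with such matrices is studied in [12]. We know of no corresponding result for convolution with a stop band at positive density, and the threshold turns out to be different. As to conditioning, a power law for the small eigenvalues of random Vandermonde matrices was observed numerically in [13]. Square random Vandermonde matrices are treated in [14], and exponential rates for Fourier submatrices in [15].

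Several of our tools are borrowed. That errors with random values behave like erasures is familiar in coding theory [16], and underlies [11]. We also use Widman's hole-filling iteration [17], the passage from bounded dual functions to interpolation by enlarging the spectrum [18], and harmonic majorants of the kind used for sharp conjugate function inequalities [19].

Section 2 states the main theorem. Section 3 treats the conditioning of a random set of events, Section 4 shows that conditioning alone controls the error of (2), and Section 5 gives applications. The longer proofs are in the appendices.

## 2. Optimality of the Maximally Sparse Solution

Each site of $\{1,\dots,n\}$ belongs to the support $S$ independently with probability $\lambda\in(0,1)$. The amplitudes $x_j$, $j\in S$, and the noise samples $z_i$, $i\in\mathbb Z$, are independent standard Gaussian variables, and $x_j=0$ off $S$. Throughout, the wavelet is real and satisfies

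$$\sum_j|h_j|\le1,\qquad |h_j|\le Ce^{-c|j|^\theta}\quad\text{for some }C,c>0,\ \theta>3/4 . \tag{3}$$

The first condition is a normalization. The second admits all stable ARMA wavelets. It also admits wavelets which vanish exactly on any prescribed finite collection of stop bands and roll off smoothly.

Let $\Omega=\{\omega:\hat h(\omega)\ne0\}$. Sets of frequencies are measured as fractions of the circle, so that $0\le|\Omega|\le1$.

For small $\sigma$ put

$$\ell=\log(1/\sigma),\qquad \tau=\sigma\exp(\ell/\log\ell),\qquad F=\lceil \ell^{4/3}\rceil .$$

In (2), $u$ ranges over $\mathbb R^n$, $H$ is convolution with $h$ truncated to $[-F,F]$, and the residual is taken over the rows $1-F,\dots,n+F$. Let $\hat u$ be any global minimizer. The *maximally sparse estimate* $\hat x$ is $\hat u$ with its entries clipped to $[-\ell,\ell]$.

We compare $\hat x$ with the Bayes estimate $\mathbb E[x\mid y]$ and the oracle estimate $x^{\rm or}=\mathbb E[x\mid y,S]$. The *risk* of an estimate is the upper limit, as $n\to\infty$, of its mean square error per site. The three risks satisfy

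$$\mathcal R_{\rm or}(\sigma)\le \mathcal R_{\rm Bayes}(\sigma)\le \mathcal R_{\rm sp}(\sigma).$$

The *exponent* of a risk is $\liminf_{\sigma\to0}\log \mathcal R(\sigma)/\log\sigma^2$.

**Theorem 1A.** *Let $\lambda<|\Omega|$. Then $\mathcal R_{\rm or}(\sigma)=O(\sigma^{2a})$ for some $a>0$, and for every such $a$,*

$$\sup_{n}\max_{1\le j\le n}\mathbb E(\hat x_j-x_j)^2\le\sigma^{2a-o(1)} .$$

*Hence the three risks have the same positive exponent. If $\lambda>|\Omega|$, all three are at least $\lambda-|\Omega|$.*

For $\lambda<\beta<1$, define $\alpha=\alpha(\lambda,\beta)>0$ by

$$\frac2\pi\int_0^\infty\frac{\lambda e^{2\alpha t}}{1-\lambda+\lambda e^{2\alpha t}}\,\frac{dt}{\cosh t}=\beta . \tag{4}$$

The left side increases continuously from $\lambda$ to $1$ as $\alpha$ runs from $0$ to $\infty$. Thus $\alpha$ is well defined, and is continuous and increasing in $\beta$. The substitution $s=e^{-t}$ shows that $\alpha=1$ when $\beta$ equals

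$$\beta_c(\lambda)=\frac{\frac4\pi\sqrt{\lambda(1-\lambda)}\,\arccos\sqrt\lambda-\lambda}{1-2\lambda},\qquad \beta_c(\tfrac12)=\tfrac12+\tfrac1\pi . \tag{5}$$

**Theorem 1B.** *If $\Omega$ contains an arc of length greater than $\beta_c(\lambda)$, then the three risks are of order $\sigma^2$, and*

$$\frac{\mathbb E(\hat x_j-x_j)^2}{\mathbb E(x^{\rm or}_j-x_j)^2}\longrightarrow1\qquad(\sigma\to0), \tag{6}$$

*uniformly in $n$ and $j$.*

**Theorem 1C.** *If $\Omega$ is a single arc of length $\beta\in(\lambda,1)$, then each of the three risks equals $\sigma^{2\min(1,\alpha(\lambda,\beta))+o(1)}$.*

## 3. Conditioning of a Random Set of Events

Given a convolution operator, let $N_m(t)$ be the number of singular values not exceeding $t$ of its restriction to a Bernoulli($\lambda$) subset of $\{1,\dots,m\}$. We say that the operator has *property $(W_a)$* if, for some constant $C$,

$$\mathbb E\,N_m(t)\le C\,m\,t^{2a}\qquad\text{for all }m\ge1,\ t>0 .$$

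This property describes the oracle. If $s_i$ are the singular values of convolution by $h$ restricted to $S$, then

$$\mathbb E\|x^{\rm or}-x\|^2=\mathbb E\sum_i\frac{\sigma^2}{\sigma^2+s_i^2}. \tag{7}$$

Integration by parts shows that $(W_a)$ implies $\mathcal R_{\rm or}=O(\sigma^{2a})$ for $a<1$, and $\mathcal R_{\rm or}=O(\sigma^2)$ for $a>1$.

Conversely, the oracle's variance at $j\in S$ is the maximum of $\sigma^2v_j^2/(\sigma^2\|v\|^2+\|h*v\|^2)$ over $v$ supported on $S$. This increases with $S$, so the error per site of any finite record is at most $\mathcal R_{\rm or}$. Using (7) for the first inequality and $v=\delta_j$ for the second, we obtain

$$\mathbb E\,N_m(t)\le2m\,\mathcal R_{\rm or}(t),\qquad \mathbb E(x^{\rm or}_j-x_j)^2\ge\frac{\lambda\sigma^2}{1+\sigma^2}. \tag{8}$$

Let $P_B$ be the ideal filter with pass band $B$, acting on complex sequences. The following results are proved in Appendix A.

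**Theorem 2A.** *If $B$ is a closed arc of length $\beta\in(\lambda,1)$, then $P_B$ has property $(W_a)$ for all $0<a<\alpha(\lambda,\beta)$.*

**Theorem 2B.** *For the same $B$ there is a choice $m=O(\log(1/t))$ such that $\Pr(N_m(t)\ge1)\ge t^{2\alpha+o(1)}$ as $t\to0$.*

**Theorem 2C.** *If $\lambda<|\Omega|$, there are a compact set $B_*\subset\Omega$ and $a_0>0$ such that $P_{B_*}$ has property $(W_{a_0})$.*

The power law comes from rare clusters. A stretch of length $L$ in which the density of events exceeds the bandwidth has exponentially small probability, and it produces an exponentially small singular value. Equation (4) gives the least ratio of these two rates over all density profiles of the cluster.

## 4. From Conditioning to Estimation

**Theorem 3.** *Let $\lambda<|\Omega|$, and suppose convolution by $h$ has property $(W_a)$ with $a>0$. For each fixed $p>0$, uniformly in $n$ and $j$,*

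$$\mathbb E|\hat x_j-x_j|^p\le\sigma^{\min(p,2a)-o(1)} .$$

*The probability that exactly one of $\hat u_j,x_j$ is zero is at most $\sigma^{\min(1,2a)-o(1)}$. If $a>1$, then (6) holds.*

The proof is in Appendix B. The usual argument would require the union of the true and estimated supports to be well conditioned. That is unavailable here, since the union may have density $2\lambda>|\Omega|$. Moreover, the comparison of the total costs of $\hat u$ and $x$ says nothing about any particular site.

Instead we use the randomness of the amplitudes. A competing support which fits the data on a short stretch must nearly span all but a few directions of the true columns there. If it also contains many false events, it must have more terms than the true support. We then compare $\hat u$ with vectors obtained by splicing in $x$ on nested intervals, starting with the whole record and closing in on one site. This shows that $\hat u$ has no such surplus near that site.

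### 4.1. Proof of Theorem 1

1) For compact $B\subset\Omega$ we have $c_B\|P_Bv\|\le\|h*v\|\le\|P_{\overline\Omega}v\|$ with $c_B>0$. Thus property $(W_a)$ passes from $P_B$ to $h$.

2) Let $\lambda<|\Omega|$. Theorem 2C and (7) give a power bound for $\mathcal R_{\rm or}$. If $\mathcal R_{\rm or}=O(\sigma^{2a})$, then (8) gives $a\le1$ and $(W_a)$. Theorem 3 with $p=2$ gives the bound in Theorem 1A.

3) By interlacing, $\sum s_i^2/(\sigma^2+s_i^2)$ is at most its value for $S=\{1,\dots,n\}$. By Szegő's limit theorem that value is at most $n|\Omega|+o(n)$. So (7) gives $\mathcal R_{\rm or}\ge\lambda-|\Omega|$, which completes Theorem 1A.

4) Under the hypothesis of Theorem 1B, Theorem 2A gives $(W_a)$ with some $a>1$. Apply (7), (8) and Theorem 3.

5) For Theorem 1C, apply Theorem 2A to closed subarcs of $\Omega$. This gives $(W_a)$ for every $a<\alpha$, and Theorem 3 gives the upper bound. The lower bound follows from (8) and Theorem 2B applied to $\overline\Omega$. **Q.E.D.**

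## 5. Applications

### 5.1. Seismic Deconvolution

| Event density $\lambda$ | 0.01 | 1/16 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|---|
| Critical bandwidth $\beta_c(\lambda)$ | 0.180 | 0.393 | 0.471 | 0.655 | 0.818 |

*Table 1: The threshold of eqn (5).*

The experiment in [1] used $\lambda=1/16$. At this density a low-pass wavelet satisfying (3) has three regimes.

- If it passes less than 6.25% of the spectrum, no method has vanishing error.
- Between 6.25% and about 39.3%, the best error is a fractional power of $\sigma^2$, and maximal sparsity attains that power.
- Above about 39.3%, maximal sparsity matches the Bayes estimator and the oracle, including the leading constant.

A real band-pass wavelet has two mirror image bands, each of some length $\beta_1$. Theorem 1A gives equality of the exponents for all $\lambda<2\beta_1$. Theorem 1B gives equality of the leading constants when $\beta_1>\beta_c(\lambda)$.

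### 5.2. Super-Resolution

The ideal low-pass filter of bandwidth $\beta$ does not satisfy (3). However, we may pass its output through a wavelet $h$ which satisfies (3) and is non-zero exactly on the open band, and then add independent noise to restore whiteness. The result is data of the form (1). Theorem 2B and (8) apply directly to the ideal filter. For $\lambda<\beta<1$ its Bayes risk is therefore $\sigma^{2\min(1,\alpha)+o(1)}$, and is $O(\sigma^2)$ when $\beta>\beta_c(\lambda)$.

Since $\beta_c(\lambda)\sim2\sqrt\lambda$ as $\lambda\to0$, the critical density for stable recovery on a fine grid is asymptotic to $\beta^2/4$. With the same number of Gaussian random measurements it would be $\beta$ [11].

## 6. Conclusions

For Bernoulli–Gaussian sequences with $\lambda<|\Omega|$ and wavelets satisfying (3), neither the event density nor the event positions are needed to attain the best low noise error exponent. With one sufficiently wide pass band, they are not needed for the best leading constant either. This gives a theoretical basis for the agreement observed in [1].

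The results are asymptotic, and the $o(1)$ terms in our bounds decrease slowly. They concern the global minimizer of (2), and we make no claim that a particular search algorithm finds it. We have not treated $\lambda=|\Omega|$, determined the leading constant when $\beta\le\beta_c$, or found a formula for the common exponent when there are several bands.

## 8. Appendix A

In this appendix $S$ is a random subset of all of $\mathbb Z$. It is Bernoulli($\lambda$) except in Lemma A3. Write $B^\gamma$ for the closed neighborhood of $B$ of radius $\gamma$ radians.

For $U\subset\mathbb Z$, let $w_j(U,B,R)$ be the infimum of $\|f\|_\infty$ over sequences $f$ with spectrum in $B$ such that $f_j=1$ and $f$ vanishes on $(U\setminus\{j\})\cap[j-R,j+R]$.

We use the taper

$$\varphi_i=\Big(\frac{\sin(ei/R)}{ei/R}\Big)^{\lfloor\gamma R/e\rfloor}.$$

Its spectrum lies in $[-\gamma,\gamma]$, and $|\varphi_i|\le\varphi_0=1$. For $R$ large in terms of $\gamma$,

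$$\sum_{|i|>R}|\varphi_i|\le\tfrac12e^{-\gamma R/3},\qquad\|\varphi\|_1\le3R. \tag{9}$$

**Lemma A1.** *Let $R$ be large enough for (9), and suppose $w_j(U,B,R)<w\le e^{\gamma R/3}$ for all $j\in U$. Then $\|v\|\le6Rw\|P_{B^\gamma}v\|$ for all $v\in l_2(U)$.*

**Proof:** Multiply the sequence belonging to $j$ by the taper centered at $j$, and take the inner product with $v$. The product has spectrum in $B^\gamma$, so

$$|v_j|\le w\sum_i|\varphi_{i-j}|\,|(P_{B^\gamma}v)_i|+w\sum_{|i-j|>R}|\varphi_{i-j}|\,|v_i| .$$

Young's inequality and (9) give $\|v\|\le3Rw\|P_{B^\gamma}v\|+\frac12\|v\|$. **Q.E.D.**

We also use the following duality. If $\|P_Bv\|\ge t\|v\|$ on $l_2(U)$, then for each $j\in U$ there is an $f$ in the range of $P_B$ with $\|f\|\le1/t$ and $f=\delta_j$ on $U$.

**Lemma A2.** *Let $\Psi$ be analytic near the closed unit disc. Suppose that on the disc $G=\operatorname{Re}\Psi\ge0$ and $\operatorname{Im}\Psi$ lies in an interval of length $\pi$. Put $c=G(0)$. If $\Phi$ is smooth, convex, increasing and Lipschitz on $[0,\infty)$ with $\Phi(0)=0$, then*

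$$\frac1{2\pi}\int_0^{2\pi}\Phi(G(e^{i\phi}))\,d\phi\le\frac{2c}\pi\int_0^\infty\frac{\Phi'(c+t)}{\cosh t}\,dt .$$

**Proof:**

1) The case of constant $\Psi$ is clear. Otherwise, after adding an imaginary constant, $\Psi$ maps the open disc into the half strip $\{s+iy:s>0,\ |y|<\pi/2\}$.

2) The Poisson kernels of the two edges of the full strip, seen from $iy$, add up to the probability density

$$\frac{\cos y\,\cosh t}{\pi(\sinh^2t+\cos^2y)} .$$

A variable $T_y$ with this density has $\Pr(|T_y|>t)=\frac2\pi\arctan(\cos y/\sinh t)$. This is largest at $y=0$.

3) Extend $\Phi$ to an odd function and set $V(s+iy)=\mathbb E\,\Phi(s+T_y)$. Then $V$ is harmonic in the strip, agrees with $\Phi(s)$ on the boundary of the half strip, and differs from $\Phi(s)$ by a bounded amount. Since $\Phi(s)$ is subharmonic in the half strip, $\Phi(s)\le V$ there.

4) The mean of $\Phi(G)$ is therefore at most $V(\Psi(0))=V(c+iy)$ for some $y$. By 2),

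$$V(c+iy)=\int_0^c\mathbb E\,\Phi'(|s+T_y|)\,ds\le c\,\mathbb E\,\Phi'(c+|T_0|).$$

**Q.E.D.**

**Lemma A3.** *Suppose $\Pr(j\in S)\le\lambda$ for all $j$, and that the sites within each residue class modulo $q$ are independent. Let $\lambda<b<1$ and $0<a<\alpha(\lambda,b)$. There is $c_1>0$ such that, for all $\delta>0$, $d\ge0$ and integers $R\ge1$,*

$$\Pr\big(\log w_j(S,[-\pi b,\pi b],R)>d+\delta R\big)\le C_\delta\big(e^{-2ad/q}+e^{-c_1R}\big). \tag{10}$$

**Proof:**

1) Take $j=0$. We may assume $R$ large in terms of $\delta$. Put $N=2R+1$, $M=\lfloor bN\rfloor$, $\theta_j=2\pi j/N$ and $S'=(S\setminus\{0\})\cap[-R,R]$. For weights $t_j\ge0$, $|j|\le R$, Hölder's inequality over the residue classes gives

$$\mathbb E\exp\Big(\frac1q\sum_{S'}t_j\Big)\le\prod_j(1-\lambda+\lambda e^{t_j})^{1/q}. \tag{11}$$

Hoeffding's argument then gives

$$\Pr\Big(\sum_{S'}t_j\ge\lambda\sum_j t_j+u\Big)\le\exp\Big(-\frac{2u^2}{q\sum_j t_j^2}\Big). \tag{12}$$

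In particular $|S'|\le M$ except with exponentially small probability. Assume this holds.

2) Put $\epsilon=\delta/10$, $\rho=e^{-2\epsilon}$, $k(\phi)=\log|1-\rho e^{i\phi}|$ and $k_1(\phi)=\log|1-e^{i\phi}|$. Since $|1-\rho e^{i\phi}|^2\ge\rho|1-e^{i\phi}|^2$, we have $k+\epsilon-k_1\ge0$. Also

$$\sum_{0<|j|\le R}(k+\epsilon-k_1)(\theta_j)=\log\frac{1-\rho^N}{N(1-\rho)}+(N-1)\epsilon\le N\epsilon .$$

3) Given a probability measure $\mu$ on the circle, let $\phi_1,\dots,\phi_{M-|S'|}$ be its equally spaced quantiles. Define

$$p(\zeta)=\prod_{j\in S'}(1-\zeta e^{-i\theta_j})\prod_l(1-\rho\zeta e^{-i\phi_l}).$$

The sequence $e^{-iM\theta_j/2}p(e^{i\theta_j})/p(1)$ is admissible for $w_0$. Write $g_\psi(\phi)=k(\phi-\psi)-k(\phi)$. Replacing the sum over quantiles by an integral costs at most the total variation of $g_\psi$. Hence by 2),

$$\log w_0\le\max_\psi\Big[\sum_{S'}g_\psi(\theta_j)+(M-|S'|)\int g_\psi\,d\mu\Big]+N\epsilon+O_\epsilon(1).$$

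4) Minimize over $\mu$ and apply the minimax theorem to this continuous payoff. The maximum is then over averages $g$ of the $g_\psi$ with respect to probability measures, and the integral becomes $\min g$. Each $g$ has mean zero, so $G=g-\min g\ge0$ has mean $c=-\min g$. The bracket becomes $\sum_{S'}G(\theta_j)-Mc$.

For fixed $\epsilon$ these functions $G$ are uniformly bounded and uniformly Lipschitz. Choose among them a finite $\epsilon$-net $\mathcal G$ in the uniform norm, independent of $R$. For large $R$,

$$\log w_0\le\max_{G\in\mathcal G}Z_G+\delta R,\qquad Z_G=\sum_{S'}G(\theta_j)-bNc .$$

5) Each $G$ is the boundary value of $\operatorname{Re}\Psi$, where $\Psi-c$ is an average of the functions

$$\log\frac{1-\rho\zeta e^{-i\psi}}{1-\rho\zeta}.$$

On the disc this fraction stays in a half plane bounded by a line through $0$. Thus $\operatorname{Im}\Psi$ lies in an interval of length $\pi$, and Lemma A2 applies. Since $\operatorname{Im}\Psi(0)=0$, Parseval's identity also bounds the mean of $G^2$ by $c^2+\pi^2$.

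6) Let $\Phi(t)=\log(1-\lambda+\lambda e^{2at})$. Since $a<\alpha(\lambda,b)$, there is $c_0>0$, independent of $\epsilon$, such that

$$\frac2\pi\int_0^\infty\frac{\Phi'(c_0+t)}{\cosh t}\,dt\le2ab .$$

If $c\le c_0$, Lemma A2 gives $\sum_j\Phi(G(\theta_j))\le2abNc+O_\epsilon(1)$. By (11), $\Pr(Z_G>d)\le C_\epsilon e^{-2ad/q}$.

If $c>c_0$, then (12) and 5) give, for large $N$,

$$\Pr(Z_G>0)\le\exp\Big(-\frac{(b-\lambda)^2c_0^2}{q(c_0^2+\pi^2)}N\Big).$$

A union bound over $\mathcal G$ proves (10). **Q.E.D.**

**Theorem 2A, Proof:**

1) Suppose that for some closed set $B'$ the variables $w_j(S,B',R)$ satisfy a bound of the form (10), with $a'$ in place of $a/q$. We claim that $P_{(B')^\gamma}$ has $(W_a)$ for every $\gamma>0$ and $a<a'$.

Fix a small $\eta>0$ and $C_1\ge\max(3/\gamma,2a'/c_1)$. For small $t$ put $R=\lceil C_1\log(1/t)\rceil$ and $w=t^{\eta-1}$. Taking $d=(1-3\eta)\log(1/t)$ and $\delta=\eta/C_1$ gives

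$$\Pr(w_j\ge w)\le Ct^{2a'(1-3\eta)} .$$

Delete the sites with $w_j\ge w$ from $S\cap[1,m]$. By Lemma A1 the remaining columns have least singular value at least $1/(6Rw)>t$. By interlacing, $N_m(t)$ is at most the number of deleted sites. This proves the claim.

2) Modulation preserves singular values, so take $B=[-\pi\beta,\pi\beta]$. Apply Lemma A3 with $q=1$ and $b<\beta$ close to $\beta$. Then apply 1) with $\gamma=\pi(\beta-b)$. **Q.E.D.**

**Theorem 2B, Proof:**

1) Take $B=[-\pi\beta,\pi\beta]$. A sequence $f$ in the range of $P_B$ extends to an entire function with $|f(\zeta)|\le\|f\|e^{\pi\beta|\operatorname{Im}\zeta|}$. In the plane slit along $(-\infty,-L]$ and $[L,\infty)$, the function

$$\log(|f(\zeta)|/\|f\|)-\pi\beta\operatorname{Re}\sqrt{L^2-\zeta^2}$$

is subharmonic and non-positive. The Green function of this domain between $0$ and $j\in(-L,L)$ is $G(j/L)$, where $G(s)=\operatorname{arccosh}(1/|s|)$.

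If $f_0=1$ and $f$ vanishes on the rest of $S\cap(-L,L)$, the Poisson–Jensen inequality gives

$$\log\|f\|\ge Z:=\sum_{j\in S,\ 0<|j|<L}G(j/L)-\pi\beta L .$$

If $0\in S$, duality shows that the least singular value on $S\cap(-L,L)$ is at most $e^{-Z}$.

2) Let $\Phi(t)=\log(1-\lambda+\lambda e^{2\alpha t})$. The set $\{G>t\}$ has length $2/\cosh t$, so (4) says that $\int_{-1}^1\Phi(G)\,ds=2\alpha\pi\beta$. Hence $\mathbb E e^{2\alpha Z}=e^{o(L)}$.

3) Tilt the law of $S$ by $e^{2\alpha Z}$. The sites remain independent. Under the new law $Z$ has variance $O(L)$ and mean $vL+o(L)$, where

$$v=\frac1{2\alpha}\int_{-1}^1\big(G\,\Phi'(G)-\Phi(G)\big)\,ds>0 .$$

Changing back to the original law gives, for each $\eta>0$,

$$\Pr\big(Z\ge(v-\eta)L\big)\ge e^{-2\alpha(v+\eta)L-o(L)} .$$

The event $0\in S$ is independent of $Z$. Take $L=\lceil\log(1/t)/(v-\eta)\rceil$, and let $\eta\to0$ slowly. **Q.E.D.**

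**Theorem 2C, Proof:**

1) Choose $B\subset\Omega$ with $|B|>\lambda$, consisting of $k$ disjoint closed intervals of $(-\pi,\pi)$. Choose $0<\gamma<1$ with $B^{4\gamma}\subset\Omega$. Let $\mathcal M(U)$ be the space of sequences in the range of $P_B$ which vanish on $U$.

We first show that $\mathcal M(S)\ne\{0\}$ almost surely. Let $T$ be restriction to $S$ followed by $P_B$. On bounded stationary random operators, $X\mapsto\mathbb E\langle\delta_0,X\delta_0\rangle$ is a trace. Thus $TT^*(TT^*+t)^{-1}$ and $T^*T(T^*T+t)^{-1}$ have the same trace, which is at most $\lambda$. If $\mathcal M(S)=\{0\}$ almost surely, the first trace would tend to $|B|>\lambda$ as $t\to0$. The assertion follows by ergodicity.

2) Split each $f$ in the range of $P_B$ into its $k$ spectral components and extend them to entire functions. This gives a vector function $\mathbf f(\zeta)\in\mathbb C^k$ whose coordinates sum to $f_j$ at $\zeta=j$. The number

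$$k'=\max_\zeta\dim\{\mathbf f(\zeta):f\in\mathcal M(S)\}$$

is shift invariant, hence almost surely constant. A fixed finite modification of $S$ has an absolutely continuous law, so it gives the same constant.

3) Let $V(S)=\{\mathbf f(0):f\in\mathcal M(S\setminus\{0\})\}$. We claim that $\dim V(S)=k'$ almost surely. Choose $k'$ elements of $\mathcal M(S\setminus\{0\})$, and a $k'\times k'$ minor of their vector functions which is not identically zero, so that its order of vanishing at $0$ is least.

If their values at $0$ were dependent, we could replace one of them by a combination with $\mathbf f(0)=0$ and divide it by $\zeta$. This division keeps the spectrum of each component in its interval, and preserves the zeros of $f$ away from $0$. It lowers the order of the minor, which is a contradiction.

4) Now $V(S\cup[-m,m])\subset V(S)$, and the dimensions agree. So the two spaces are almost surely equal for every $m$. By Kolmogorov's zero-one law, the event that some $f\in\mathcal M(S\setminus\{0\})$ has $f_0\ne0$ has probability $0$ or $1$. Probability $0$ would, by stationarity, force $\mathcal M(S)=\{0\}$. Hence $\sup_Rw_0(S,B,R)<\infty$ almost surely.

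5) Choose $C_0>1$ such that $\Pr(w_0(S,B,R)\ge C_0)\le\gamma/(2\pi)$ for all $R$. Then choose $R_0$ so that Lemma A1 applies with $w=C_0$ and $R=R_0$. Put

$$S_1=\{j\in S:w_j(S,B,R_0)\ge C_0\}.$$

Lemma A3 applies to $S_1$ with density $\gamma/(2\pi)$, $b=\gamma/\pi$ and $q=2R_0+1$.

6) Fix $j$. Lemma A1 applies to the set consisting of $j$ and the points of $S\setminus S_1$ farther than $R_0$ from $j$. By duality there is a sequence with spectrum in $B^\gamma$, bounded by $6R_0C_0$, which equals $\delta_j$ on that set.

Multiply it by $\prod_{0<|l|\le R_0}\sin(\eta(l+j-i))/\sin(\eta l)$, regarded as a function of $i$, with $\eta=\gamma/(2R_0)$. Then multiply by a sequence admissible for $w_j(S_1,[-\gamma,\gamma],R)$. This shows that for all $R$,

$$w_j(S,B^{3\gamma},R)\le C\,w_j(S_1,[-\gamma,\gamma],R).$$

Step 1) of the proof of Theorem 2A now gives the result with $B_*=B^{4\gamma}$. **Q.E.D.**

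## 9. Appendix B

We prove Theorem 3. Translate the record so that the site of interest is $0$, and extend $x$ and $\hat u$ by zero. The set $S$ is now a Bernoulli set intersected with the record. Deleting sites can only improve the conditioning bounds used below.

All statements are for $\sigma$ sufficiently small, independently of the record. A quantity is *negligible* if it is $O(\sigma^k)$ for every $k$. By (3), the $l_1$ norm of $h$ outside $[-F,F]$ is negligible.

Put

$$\Lambda=(\tau/\sigma)^{1/4},\quad K=\lceil\ell^{0.85}\rceil,\quad r=\lceil\ell^{0.9}\rceil,\quad\nu=\lceil\ell^{1/2}\rceil,\quad W=6F\nu .$$

Then $\Lambda=\sigma^{-o(1)}$, and

$$K\ll r\ll F\ll\nu r,\qquad r\log\ell\ll\log\Lambda,\qquad W\ll K\log\Lambda,\qquad \ell\ll\nu\log\Lambda, \tag{13}$$

where $\ll$ means that the ratio tends to zero.

Let $Av=(Hv,\sigma v)$, regarded as a sequence of pairs indexed by $\mathbb Z$. Write $\|\cdot\|_I$ for the norm over indices in $I$, and $A_U$ for the columns in $U$. For a candidate $u$, the quadratic part of (2) is $\|A(u-x)-\sigma\xi\|^2$, where

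$$\xi=\big((y-Hx)/\sigma,\,-x\big),$$

and $\xi$ is set to zero outside the rows used in (2). Given $S$, the vector $\xi$ is centered Gaussian with covariance at most four times the identity.

Let $e=\hat u-x$, and let $\hat S$ be the support of $\hat u$. Points of $\hat S\setminus S$ are *false events*. Define the additive set functions

$$D(I)=\frac{\|Ae\|_I^2}{2\tau^2},\qquad X(I)=|\hat S\cap I|-|S\cap I|,\qquad\Gamma(I)=D(I)+X(I).$$

With $B_*$ from Theorem 2C, call a site $j$ *tame* if $w_j(S,B_*,F)<\Lambda$. Conditioning on the presence of $j$ and using duality, we see that a site fails to be tame with probability at most $CF\Lambda^{-2a_0}$.

**Lemma B1.** *If $j$ is tame and $v$ has at most $r$ non-zero terms in $[j-F,j+F]\setminus S$, then*

$$|v_j|\le\Lambda^{3/2}\|Av\|_{[j-2F,j+2F]} .$$

**Proof:**

1) Take $j=0$, and choose $\gamma$ with $B_*^{3\gamma}\subset\Omega$. We may assume $\theta<1$ in (3). Functions on the circle with Fourier coefficients $O(e^{-c|i|^\theta})$ for some $c>0$ form the Gevrey class of order $1/\theta$. This class is an algebra, contains cutoff functions, and is locally closed under division by non-vanishing members [20]. So there is a sequence $k$ with this decay such that $\hat k\hat h=1$ on $B_*^{2\gamma}$.

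2) Let $f$ be a sequence showing that $0$ is tame, and let $\varphi$ be the taper of Appendix A with $R=\lfloor F/2\rfloor$. Let $T$ be the support of $v$ in $[-F,F]\setminus(S\cup\{0\})$. Put

$$g_i=f_i\,\varphi_i\prod_{l\in T}\frac{\sin((l-i)/F)}{\sin(l/F)} .$$

Then $g$ has spectrum in $B_*^{2\gamma}$ and $|g_i|\le\Lambda(2F)^r|\varphi_i|$. Also $g_0=1$, and $g_iv_i=0$ for $0<|i|\le F$.

3) Let $v'$ be the restriction of $v$ to $[-2F,2F]$. We have

$$\langle g,v'\rangle=\langle g,k*h*v'\rangle=\langle\psi,h*v'\rangle,$$

where $\psi$ is $g$ filtered by the adjoint of $k$. By (13), $\|\psi\|_1\le CF\Lambda(2F)^r\le\frac12\Lambda^{3/2}$. The $l_1$ norms of $g$, $\psi$ and $h$ outside $[-F,F]$ are negligible, and $Hv'=Hv$ on $[-F,F]$. Hence

$$|v_0|\le\tfrac12\Lambda^{3/2}\|Hv\|_{[-F,F]}+\sigma\|v'\|.$$

**Q.E.D.**

Partition $\mathbb Z$ into *windows* $[kW,(k+1)W)$, and each window into $\nu$ *cells* of $6F$ sites. A cell is tame if all its sites are tame. The midpoint of a cell, which is a half integer, is a *cut* if the cell is tame and contains at most $r$ false events.

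For any interval $I$ define $\partial_Iv$ by

$$A(v1_I)=1_IAv+\partial_Iv .$$

Its second component is zero, and its first is $1_{I^c}H1_Iv-1_IH1_{I^c}v$. It is supported on the at most $4F$ sites within $F$ of the ends of $I$, and its norm is at most the norm of $v$ on those sites. If $I$ is the interval between two cuts with cells $Z,Z'$, Lemma B1 therefore gives

$$\|\partial_Ie\|\le\Lambda^2\|Ae\|_{Z\cup Z'}. \tag{14}$$

The same bound holds for any vector whose support within $Z\cup Z'$ lies in $S$.

**Lemma B2.** *If $I$ is the interval between two cuts with cells $Z,Z'$, then*

$$\Gamma(I)\le8\Lambda^4D(Z\cup Z')+4\Lambda^{-8}\|\xi\|^2_{I\cup Z\cup Z'}. \tag{15}$$

**Proof:** Compare $\hat u$ with $\hat u-e1_I$, which equals $x$ on $I$. The residual of $\hat u$ is $\rho=Ae-\sigma\xi$. That of the competitor is $\rho'-\partial_Ie$, where $\rho'=-\sigma\xi$ on $I$ and $\rho'=\rho$ elsewhere. Minimality of $\hat u$ gives

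$$\|\rho\|_I^2+\tau^2X(I)\le\sigma^2\|\xi\|_I^2+\|\rho'\|^2_{Z\cup Z'}+2\|\partial_Ie\|^2 .$$

We also have

$$\|\rho\|_I^2\ge\tfrac12\|Ae\|_I^2-\sigma^2\|\xi\|_I^2,\qquad \|\rho'\|^2_{Z\cup Z'}\le2\|Ae\|^2_{Z\cup Z'}+2\sigma^2\|\xi\|^2_{Z\cup Z'} .$$

Insert these and (14), and divide by $\tau^2=\sigma^2\Lambda^8$. **Q.E.D.**

For an interval $I$, let $\kappa(I)$ be the minimum of $1$ and the least singular values of $A_{(S\cap I)\cup T}$, over all $T\subset I$ with $|T|\le r$. It depends only on $S\cap I$, decreases as $I$ grows, and is at least $\sigma$.

Adjoining a fixed $T$ to a Bernoulli set is the same as conditioning on an event of probability $\lambda^{|T|}$. So $(W_a)$, a union bound over $T$, and (13) give

$$\Pr(\kappa(I)\le t)\le\Lambda t^{2a}\qquad(|I|\le9W,\ t>0). \tag{16}$$

Truncation of $h$ changes singular values by less than $\sigma$, which is harmless here because only $t\ge\sigma$ matters.

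For a window $Q$, let $Q^+$ be $Q$ extended by $4W$ sites on each side. For an interval $I$, let $\mathcal Y(I)$ consist of the column spaces of $A_T$, $T\subset I$, each taken both with and without the addition of the at most $4F$ coordinate directions which carry $\partial_I$. Let $\Pi_Y$ project on the orthogonal complement of $Y$.

Call $Q$ *good* if the following conditions hold.

- **(G1)** At least half of its cells are tame.
- **(G2)** $\kappa(Q^+)\ge\sigma\Lambda^{20}$.
- **(G3)** For every interval $I\subset Q^+$ and every $Y\in\mathcal Y(I)$, the $K$th largest singular value of $\Pi_YA_{S\cap I}$, if there is one, is at most $\Lambda\|\Pi_YA(x1_I)\|$.

**Lemma B3.** *A window fails to be good with probability at most $\sigma^{2a-o(1)}$.*

**Proof:** A cell fails to be tame with probability at most $\Lambda^{-a_0}$, and alternate cells are independent. So (G1) fails with probability at most $2^\nu\Lambda^{-a_0\nu/4}$, which is negligible. For (G2), use (16).

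For (G3), fix $S$, $I$ and $Y$. Failure requires the projection of the amplitudes on the top $K$ right singular vectors to have norm less than $1/\Lambda$. This projection is standard Gaussian in $\mathbb R^K$, so the probability is at most $\Lambda^{-K}$. There are $e^{O(W)}$ pairs $(I,Y)$, and the union bound is negligible by (13). **Q.E.D.**

**Lemma B4.** *Let $Q$ be a good window.*

*(a) If $I\subset Q$ is an interval with $D(I)\le\Lambda^6$, then $X(I)\ge-5F$. If in addition $I=Q$ and $Q$ contains no cut, then $X(Q)\ge\nu r/5$.*

*(b) Let $I\subset Q^+$ be the interval between two cuts with cells $Z,Z'$, and let $D(I\cup Z\cup Z')\le\Lambda^6$. If $I$ has more than $r$ false events, then $X(I)\ge r-K$. Otherwise*

$$\|e\|_I\le\sigma\Lambda^{10}/\kappa(I)\le\Lambda^{-10}. \tag{17}$$

**Proof:**

1) Let $T$ be a set of false events in $I$, and put $U=(S\cap I)\cup T$. Let $Y\in\mathcal Y(I)$ contain the columns in $\hat S\cap I$. Suppose that $A_U$ has least singular value at least $\sigma\Lambda^{17}$, and that $\|\Pi_YA(x1_I)\|\le\sigma\Lambda^{10}$. We claim that

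$$|U|-\dim Y<K. \tag{18}$$

The vectors $v$ supported on $U$ with $Av\perp Y$ form a space of dimension at least $|U|-\dim Y$. For such $v$, the restriction $v_S$ to $S$ satisfies $\Pi_YAv_S=Av$. Thus $v\mapsto v_S$ is injective, and $\|\Pi_YAv_S\|\ge\sigma\Lambda^{17}\|v_S\|$. A dimension of $K$ or more would contradict (G3).

2) For (a), let $Y$ be spanned by the columns in $\hat S\cap I$ and the boundary directions. Then $\dim Y\le|\hat S\cap I|+4F$, and

$$\|\Pi_YA(x1_I)\|\le\|Ae\|_I\le\sqrt2\,\sigma\Lambda^7 .$$

With $T$ empty, (G2) and (18) give $X(I)\ge-4F-K\ge-5F$.

3) If $Q$ has no cut, each tame cell has more than $r$ false events. Form $T$ by taking $\lfloor r/2\rfloor$ of them from each tame cell. An interval of $2F+1$ sites contains at most $r$ points of $T$.

For $v$ supported on $U$, Lemma B1 gives $\|v\|_T\le\Lambda^2\|Av\|$. Hence $\|Av_S\|\le3\Lambda^2\|Av\|$, and (G2) gives $\|Av\|\ge\sigma\Lambda^{17}\|v\|$. By (18), (G1) and (13),

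$$X(Q)\ge\tfrac\nu2\lfloor r/2\rfloor-4F-K\ge\nu r/5 .$$

4) For (b), inequality (14) gives $\|A(e1_I)\|\le\sigma\Lambda^{10}$. If there are more than $r$ false events, let $T$ consist of $r$ of them, and let $Y$ be spanned by the columns in $\hat S\cap I$ alone. Then (G2) and (18) give $X(I)\ge r-K$. Otherwise (17) follows from the definition of $\kappa(I)$ and (G2). **Q.E.D.**

**Theorem 3, Proof:**

1) *A likely event.* Put $\Delta_m=[-mW,mW)$. Call $j\in S$ *small* if $|x_j|\le\Lambda^{-10}$. Let $\mathcal E$ be the event that both of the following hold:

- For every power of two $m$, fewer than $\Lambda^{-6}m$ windows of $\Delta_m$ fail to be good, and $\|\xi\|^2_{\Delta_m}\le\Lambda m$.
- There are at most $K$ small events in $[-\Lambda^6,\Lambda^6]$.

Whether $Q$ is good depends only on $x$ in $Q^+$. So the number of windows of $\Delta_m$ which are not good has mean and variance at most $m\sigma^{2a-o(1)}$. By Chebyshev's inequality, summed over $m$, the condition on windows fails with probability at most $\sigma^{2a-o(1)}$.

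The condition on $\xi$ fails with probability at most $\sum_m2^{2mW}e^{-\Lambda m/16}$. The condition on small events fails with probability at most $(3\Lambda^{-4})^K$. Both are negligible, so

$$\Pr(\mathcal E^c)\le\sigma^{2a-o(1)}.$$

Assume $\mathcal E$ in steps 2) to 5).

2) *Most windows contain a cut.* For a power of two $m$, let $\mathcal P(m)$ be the statement that some interval $I$ between two cuts satisfies

$$\Delta_m\subset I\subset\Delta_{2m},\qquad \Gamma(I)\le m .$$

Call a window *calm* if it is good, contains a cut, and has $D\le2W$.

By Lemma B4(a), a calm window has $\Gamma\ge-5F$. A good window which is not calm has $\Gamma\ge\nu r/5$. This follows from the same lemma if $D\le2W$, and from $X\ge-W$ otherwise. Any window or part of a window has $\Gamma\ge-W$.

Suppose $\mathcal P(m)$ holds with $m\ge\Lambda^5$, and let $N$ be the number of good windows in $I$ which are not calm. Summing over $I$ gives

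$$N\,\nu r/5\le m+20Fm+W(2\Lambda^{-6}m+2)\le22Fm .$$

By (13) and $\mathcal E$, all but $o(m)$ windows of $\Delta_m$ are calm, uniformly in $m$ as $\sigma\to0$.

3) *Descent from the whole record.* Far outside the record, every cell has a cut and $D=0$. So (15) gives $\mathcal P(m)$ for all large $m$.

If $\mathcal P(m)$ holds and $m\ge\Lambda^5$, use 2) to choose a cut in a calm window on each side of $\Delta_m\setminus\Delta_{m/2}$. By (15), the interval between them has

$$\Gamma\le32W\Lambda^4+4\Lambda^{-7}m\le m/2 .$$

Thus $\mathcal P(m/2)$ holds.

From now on let $m$ be the power of two in $[\Lambda^5,2\Lambda^5)$, and let $I_0$ be the interval given by $\mathcal P(m)$. Then $D(I_0)\le m+|I_0|\le\Lambda^6$. By $\mathcal E$, every window of $\Delta_{2m}$ is good.

4) *Segments.* A *segment* is the interval between two consecutive cuts in $\Delta_m$. Call it *clean* if it has at most $4W$ sites and at most $r$ false events. A clean segment satisfies (17), so every true event missed there is small.

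Any other segment has $X\ge r-K$. For a segment of at most $4W$ sites this is Lemma B4(b). A longer segment consists of at least one whole window without a cut and two partial windows. Lemma B4(a) then gives $X\ge\nu r/5-10F\ge r$.

Consequently every interval $I$ between two cuts in $\Delta_m$ has $X(I)\ge-K$. If one of its segments is not clean, then $X(I)\ge r-2K>1$.

5) *Hole filling.* For $s=1,\dots,13$, let ring $s$ be $\Delta_{m(17-s)/16}\setminus\Delta_{m(16-s)/16}$. By 2), each side of each ring contains at least $m/32$ cuts.

For $s=1,\dots,8$, choose on each side of ring $s$ the cut whose cell has least $D$. Let $I_s$ be the interval between these cuts. Ring $s$ lies in $I_{s-1}$, so the two cells together have $D\le32D(I_{s-1})/m$. By (15) and 4),

$$\Gamma(I_s)\le256\Lambda^{-1}D(I_{s-1})+8\Lambda^{-2},\qquad D(I_s)\le\Gamma(I_s)+K .$$

Starting from $D(I_0)\le\Lambda^6$, we get $D(I_7)\le3K$, and then $\Gamma(I_8)<1$. Since $X$ is an integer, $X(I_8)\le0$. By 4), every segment of $I_8$ is clean.

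6) *Moments.* Put $\kappa_j=\kappa([j-4W,j+4W])$. By 5) and (17), on $\mathcal E$ we have

$$|e_j|\le\sigma\Lambda^{10}/\kappa_j\qquad(j\in I_8). \tag{19}$$

When $|x_0|\le\ell$, clipping does not increase the error and limits it to $2\ell$. The event $|x_0|>\ell$ contributes a negligible amount. Up to that amount, (16) gives

$$\mathbb E|\hat x_0-x_0|^p\le\int_0^{2\ell}p\,t^{p-1}\min\big\{1,\Lambda(\sigma\Lambda^{10}/t)^{2a}\big\}\,dt+(2\ell)^p\Pr(\mathcal E^c).$$

The right side is at most $\sigma^{\min(p,2a)-o(1)}$.

7) *Support.* Let $\mathcal E'$ be the event that $\mathcal E$ holds and that $|x_j|>\sigma\Lambda^{10}/\kappa_j$ for all $j\in S\cap[-\Lambda^6,\Lambda^6]$. Since $\kappa_j$ depends only on $S$, (16) gives

$$1-\Pr(\mathcal E')\le\Pr(\mathcal E^c)+3\Lambda^6\max_j\mathbb E\min\{1,\sigma\Lambda^{10}/\kappa_j\}\le\sigma^{\min(1,2a)-o(1)} .$$

On $\mathcal E'$, (19) shows that no event in $I_8$ is missed. Then $X(I_8)\le0$ shows that there is no false event in $I_8$. Hence $\hat S=S$ on $I_8$, which proves the second assertion.

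8) *The known-support solution.* Now let $a>1$. Let $\tilde u$ minimize the quadratic part of (2) over vectors supported on $S$. Then

$$\tilde u-x=\sigma(A_S^TA_S)^{-1}A_S^T\xi .$$

The matrix acting on $\xi$ has norm at most one. Given $S$, the vector $\xi$ differs from $(z,-x)$ on the rows used by a Gaussian vector of negligible covariance. So, up to a negligible operator norm, $\tilde u-x$ has conditional covariance $\sigma^2(A_S^TA_S)^{-1}$. This differs from the oracle's covariance by at most $2\sigma^{-2}\sum_{|i|>F}|h_i|$. Hence $\mathbb E(\tilde u_0-x_0)^2$ equals the oracle's error at $0$, up to a negligible amount.

Also, $A(\tilde u-x)$ is an orthogonal projection of $\sigma\xi$. As in 1), its squared norm on $\Delta_m$ is at most $\sigma^2\Lambda m$ except with negligible probability. Add this condition, and $|x_0|\le\ell$, to $\mathcal E'$.

9) *Comparison with $\hat u$.* Put $d=\hat u-\tilde u$. On $\mathcal E'$, steps 5) and 8) give $\|Ad\|^2_{I_8}\le\sigma^2\Lambda^9$. Within $I_8$, both $\hat u$ and $\tilde u$ are supported on $S$ and satisfy the normal equations at the sites of $S$.

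Let $I$ be the interval between two cuts whose cells $Z,Z'$ lie in $I_8$. Then $\langle Ad,A(d1_I)\rangle=0$, so (14) applied to $d$ gives

$$\|Ad\|_I^2=-\langle Ad,\partial_Id\rangle\le\Lambda^2\|Ad\|^2_{Z\cup Z'} .$$

Define $I_9,\dots,I_{13}$ as in 5), now choosing the cells with least $\|Ad\|$. Each step multiplies the bound on $\|Ad\|^2$ by $32\Lambda^{-3}$. Thus $\|Ad\|^2_{I_{13}}\le C\sigma^2\Lambda^{-6}$.

The segment containing $0$ is clean, and it lies in $I_{13}$ together with its end cells. Applying (14) to it gives

$$|d_0|\le(1+\Lambda^2)\|Ad\|_{I_{13}}/\kappa_0\le C\sigma\Lambda^{-1}/\kappa_0 .$$

Since $a>1$, (16) gives $\mathbb E\kappa_0^{-2}\le C\Lambda$. Therefore $\mathbb E[d_0^2\,1_{\mathcal E'}]=o(\sigma^2)$.

10) On $\mathcal E'$ we have $|\hat x_0-x_0|\le|\tilde u_0-x_0|+|d_0|$. For the complement, apply Hölder's inequality with a fixed $2<p<2a$. By 6) and 7), it contributes at most

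$$\sigma^{2-o(1)}\,\sigma^{1-2/p}=o(\sigma^2)$$

to the mean square error. The oracle's error is at least $\lambda\sigma^2/2$ by (8), and no estimator has a smaller error than the oracle. Together with 8) and 9), this proves (6). **Q.E.D.**
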